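# MINIMAX VARIANCE ESTIMATION OF LOCATION OVER CONVEX CLASSES WHEN THE DIMENSION IS $o(n)$

Claude

*Autonomous unpublished manuscript*

Huber's minimax variance theory is extended to location vectors whose dimension $m$ grows with the sample size $n$, without spherical symmetry. The parameter lies in a ball of fixed radius. The error distribution lies in a known convex class of centrally symmetric distributions whose one-dimensional marginals all give at least a fixed mass to a fixed interval. We show that, when $m=o(n)$, a single estimator attains in every direction the variance bound given by the Fisher information matrices of the class, computed after smoothing by an arbitrarily small fixed amount of normal noise. For $\varepsilon$-contamination of a density whose logarithm has a Hessian bounded independently of $m$, the smoothing can be removed. The estimator is then asymptotically minimax, among all estimators, for all linear functionals at once. For the contaminated normal model this is possible if and only if $m/n\to0$. An explicit limit is also obtained for multivariate $t$ distributions.

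*Key words and phrases.* Robust estimation, minimax variance, Fisher information, high dimension.

**1. Introduction and summary.** For a convex class of symmetric error distributions on the line, Huber (1964) identified the minimax asymptotic variance of a location estimator with the reciprocal of the least Fisher information. Collins and Wiens (1985) solved the resulting problem for the model

$$F=(1-\varepsilon)H+\varepsilon G,\qquad 0<\varepsilon<1,\tag{1.1}$$

without assuming that the known distribution $H$ is strongly unimodal. Their multivariate results, like those of Huber (1977), require both $H$ and $G$ to be spherically symmetric, a restriction they call "quite severe". The solutions depend on it. Their minimax estimator for the $m$-variate $t$ distribution has asymptotic variance of order at least $m^2$ in the direction of a unit vector $u$ when $G$ is concentrated at $\pm u$ (Example 3.3 below). Yet central symmetry is enough to eliminate bias. We ask whether least information still determines the minimax variance under central symmetry alone, and how many observations this takes.

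Let $X_i=\theta+Z_i$, $1\le i\le n$, where the $Z_i$ are independent with distribution $F$ in a known convex class $\mathcal F$ of centrally symmetric distributions on $\mathbb R^m$. Fix $\rho\ge1$. For an estimator $T$ and a unit vector $u$, put

$$R(T,u)=\sup_{F\in\mathcal F,\ |\theta|\le\rho} nE\,[u\cdot(T-\theta)]^2 .$$

Some bound on $\theta$ is needed to keep this finite, since under (1.1) every observation may be an outlier. Write $I(F)$ for the Fisher information matrix and $I_r(F)=I(F*N(0,r^2\mathrm{Id}))$, and define

$$v(u)=\sup_{F\in\mathcal F,\ I(F)\text{ finite}}u^TI(F)^{-1}u,\qquad v_r(u)=\sup_{F\in\mathcal F}u^TI_r(F)^{-1}u .$$

Suppose that every one-dimensional marginal of every $F$ gives mass at least $1/\kappa$ to $[-\kappa,\kappa]$. The main result (Theorem 4) is that, for any $\delta>0$ and $0<r\le1$, there is an estimator $T$ with

$$v(u)-C/n\ \le\ \inf_{T'}R(T',u)\ \le\ R(T,u)\ \le\ v_r(u)+\delta+Cm/n\tag{1.2}$$

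for all $u$. The constant $C$ depends only on $\delta,r,\kappa,\rho$, however large or complicated the class may be.

For model (1.1), with $G$ an arbitrary centrally symmetric distribution, $v_r$ can be replaced by $v$ if the log-density of $H$ has bounded Hessian; $C$ then depends on that bound (Theorem 5). The two sides of (1.2) therefore meet when $m=o(n)$. For normal $H$, no estimator attains $v(u)$ in all directions unless $m=o(n)$ (Theorem 6). We make no claim that $T$ can be computed efficiently.

In fixed dimension, adaptive estimators (Stone, 1975; Bickel, 1982) attain the information bound at each fixed error distribution by estimating its score function. The closest finite-sample results are those of Gupta, Lee and Price, from whom we take the use of smoothed information. They treat a known distribution in $\mathbb R^m$ (2023a) and an unknown symmetric distribution on the line (2023b). Lugosi and Mendelson (2020) obtain direction-dependent accuracy in terms of variances, up to constant factors. Novikov, Steurer and Tiegel (2023) obtain rates for symmetric product and elliptical distributions under adversarial contamination. For regression, Donoho and Montanari (2015) show that Huber's minimax formula fails when dimension and sample size are proportional.

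The estimator here does not estimate the score of $F$. Convexity supplies one bounded minimax score for each direction. A small part of the sample is used to merge these exponentially many scores into one vector score, with almost no loss in any direction.

The general theory is in Section 2, and examples are in Section 3. Section 4 shows that the condition on the dimension is sharp.

**2. The general theory.** Throughout this section $\kappa\ge2$ and $0<r\le1$ are fixed, and $\mathcal F$ satisfies:

- (C.1) $\mathcal F$ is a nonempty convex set of probability distributions on $\mathbb R^m$, each invariant under $z\mapsto-z$;
- (C.2) $F\{z:|e\cdot z|\le\kappa\}\ge1/\kappa$ for every $F\in\mathcal F$ and every unit vector $e$.

The letter $\xi$ denotes a standard normal vector independent of everything else. Estimators may use such vectors, since averaging over them does not increase the risk. Inequalities between symmetric matrices refer to the positive semidefinite order.

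Fix a smooth, odd, bounded $\psi:\mathbb R\to\mathbb R$ with $0<\psi'\le1$, with $\psi'=1$ on $[-\kappa-1,\kappa+1]$, and with $\psi''$ bounded. The score of $Z+r\xi$ in direction $e$ is

$$s_{F,e}(Z+r\xi)=r^{-1}E(e\cdot\xi\mid Z+r\xi).\tag{2.1}$$

Its covariance with $\psi(e\cdot(Z+r\xi))$ is $E\psi'(e\cdot(Z+r\xi))\ge1/(2\kappa)$. Hence, for some $\iota>0$ depending only on $\kappa$,

$$\iota\,\mathrm{Id}\le I_r(F)\le r^{-2}\mathrm{Id}.\tag{2.2}$$

Also $I(F)\ge I_r(F)$ whenever $I(F)$ is finite. Put $i_r(e)=\inf_{F\in\mathcal F}e^TI_r(F)e$.

We need three lemmas. The first is a regret bound for the log-determinant regularizer of online learning (see, e.g., Christiano, 2014). It is related to the barrier method of Batson, Spielman and Srivastava (2012), and (2.4) follows the argument of Kiefer and Wolfowitz (1960).

**LEMMA 1.** *Let $\mathcal A$ be a compact set spanning $\mathbb R^m$, and let $\mathcal W=\operatorname{conv}\{aa^T:a\in\mathcal A\}$. Let $\lambda>0$ and $0<\eta\le\frac12$. Given matrices $y_1,\dots,y_N$ with $m$ rows, put $S_t=\sum_{j\le t}y_jy_j^T$, and let $W_t$ maximize*

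$$\operatorname{tr}(WS_{t-1})+\lambda\log\det W$$

*over $\mathcal W$. Suppose that $q_t=\operatorname{tr}(y_t^TW_ty_t)\le\eta\lambda$ for all $t$. Then, for $a\in\operatorname{conv}\mathcal A$ and $t\le N$,*

$$a^TS_Na\le(1-\eta)^{-2}\sum_{j\le N}q_j+2\lambda m\log(1/\eta),\tag{2.3}$$

$$a^TW_t^{-1}a\le m+2N+2m\log(1/\eta).\tag{2.4}$$

**PROOF.** By convexity we may take $a\in\mathcal A$. Let $\Pi_t=\max_{\mathcal W}\{\operatorname{tr}(WS_t)+\lambda\log\det W\}$. Optimality of $W_t$ gives

$$\operatorname{tr}[(S_{t-1}+\lambda W_t^{-1})(W-W_t)]\le0,\qquad W\in\mathcal W.\tag{2.5}$$

Put $P=W_t^{-1}-y_ty_t^T/\lambda$. The eigenvalues of $PW_t$ are $1-\mu_j$, where $\mu_j\ge0$ and $\sum\mu_j=q_t/\lambda\le\eta$. In particular $P$ is positive definite. By (2.5), every nonsingular $W\in\mathcal W$ satisfies

$$\operatorname{tr}(WS_t)+\lambda\log\det W-\Pi_{t-1}\le\lambda[m-\operatorname{tr}(PW)+\log\det(PW)]-\lambda\log\det(PW_t).$$

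The bracket is nonpositive, so $\Pi_t-\Pi_{t-1}\le q_t/(1-\eta)$. On the other hand, the choice $W=(1-\eta)aa^T+\eta W_1$ gives

$$\Pi_N\ge(1-\eta)a^TS_Na+\lambda m\log\eta+\Pi_0 .$$

This proves (2.3). Taking $W=aa^T$ in (2.5) gives $a^TW_t^{-1}a\le m+\operatorname{tr}(S_NW_t)/\lambda$, and (2.4) follows from (2.3). $\square$

The next lemma provides two preliminary estimators. It does not use convexity of $\mathcal F$.

**LEMMA 2.** *There are estimators $\tilde\theta$ and $\hat\theta$, and positive constants $c,C$ depending only on $\kappa,\rho$, such that for all $F\in\mathcal F$ and $|\theta|\le\rho$:*

- (i) $|\tilde\theta|\le\rho$, *and* $P(|\tilde\theta-\theta|>x)\le C5^me^{-cnx^2}$ *for* $0<x\le1$;
- (ii) $nE(\hat\theta-\theta)(\hat\theta-\theta)^T\le C(1+m/n)\,\mathrm{Id}$.

**PROOF.** For $n<8$ take both estimators to be zero. Otherwise form four disjoint groups of $\lfloor n/8\rfloor$ pairs of observations. By symmetry, the half-sum of a pair is distributed as $\theta+D$ and the half-difference as $D$, for the same symmetric vector $D$. Moreover $P(|e\cdot D|\le\kappa)\ge\kappa^{-2}$.

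Let $t(e)$ be the root of $\sum\psi(e\cdot Y_i-t)=0$, truncated to $[-\rho,\rho]$, where the $Y_i$ are the half-sums of the first group. For $0<x\le1$ we have $E\psi(e\cdot D+x)\ge x/\kappa^2$. Hoeffding's inequality therefore gives

$$P(|t(e)-e\cdot\theta|>x)\le2e^{-cnx^2},\qquad\text{and hence}\qquad E[t(e)-e\cdot\theta]^4\le C/n^2.\tag{2.6}$$

Take a $\frac12$-net of the unit sphere with at most $5^m$ points. Let $\tilde\theta$ minimize $\max_e|t(e)-e\cdot\tilde\theta|$ over the ball of radius $\rho$, the maximum being over the net. Then $|\tilde\theta-\theta|\le4\max_e|t(e)-e\cdot\theta|$, which proves (i).

For (ii), let $\hat\alpha(e)$ be the larger of $\kappa^{-2}$ and the average of $\psi'(e\cdot D)$ over the half-differences of the second group. With $\theta+D_i$ denoting the half-sums of the third group, define the statistic

$$z(e)=\hat\alpha(e)t(e)+\operatorname{ave}_i\psi(e\cdot(\theta+D_i)-t(e)).$$

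Both $\hat\alpha(e)$ and $\operatorname{ave}_i\psi'(e\cdot D_i)$ are within $Cn^{-1/2}$ of $E\psi'(e\cdot D)$ in $L^4$. By Taylor's formula and (2.6),

$$z(e)=\hat\alpha(e)\,e\cdot\theta+\operatorname{ave}_i\psi(e\cdot D_i)+\omega(e),\qquad E\omega(e)^2\le C/n^2.\tag{2.7}$$

Put $q=1-\kappa^{-2}$. From the half-differences of the fourth group take disjoint runs of lengths $N_l=\lfloor cnq^l\rfloor$, $l\ge1$. Within each run apply Lemma 1, with $\mathcal A$ the unit sphere, $\eta=\frac12$, $\lambda=2\sup\psi^2$, and

$$y_t=\sum_{j=1}^m\psi(e_{tj}\cdot D'_t)\,e_{tj}.$$

Here $(e_{tj})_j$ is a measurably chosen orthonormal eigenbasis of $W_t$, and $D'_t$ is the $t$th member of the run. Since $\operatorname{tr}W_t=1$, we have $q_t\le\sup\psi^2$.

Run $l$ determines $N_l+1$ bases. Let $\mu_l$ give mass $1/(N_l+1)$ to each vector of each basis, so that $\int ee^Td\mu_l=\mathrm{Id}$. For the analysis, append one more independent copy of $D$ to the run. The $t$th basis is independent of $D'_t$. Thus, for $D$ independent of $\mu_l$ and any fixed vector $w$, Jensen's inequality and (2.3) give

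$$E\Big[w\cdot\!\int\psi(e\cdot D)\,e\,d\mu_l\Big]^2\le\frac{E\,w^TS_{N_l+1}w}{N_l+1}\le C|w|^2q^{-l}(1+m/n).\tag{2.8}$$

Now set

$$M_l=\int\hat\alpha(e)ee^Td\mu_l,\qquad V_l=\int z(e)\,e\,d\mu_l,\qquad P_l=(\mathrm{Id}-M_1)\cdots(\mathrm{Id}-M_{l-1}),$$

and define $\hat\theta=\sum_{l\ge1}P_lV_l$. Since $\|P_l\|\le q^{l-1}$ and $\sum P_lM_l=\mathrm{Id}$,

$$\hat\theta-\theta=\sum_lP_l(V_l-M_l\theta).$$

Substitute (2.7), and fix a unit vector $u$. The vector $P_l^Tu$ is independent of $\mu_l$ and of the third group. By (2.8), the average in (2.7) contributes mean square at most $Cq^l(1+m/n)/n$ to the $l$th term of $u\cdot(\hat\theta-\theta)$. The remainder contributes at most $Cq^{2l}m/n^2$, because $|\int\omega(e)e\,d\mu_l|^2\le\int\omega^2d\mu_l$ and $\mu_l$ is independent of $\omega$. Minkowski's inequality completes the proof. $\square$

The third lemma is a form of Huber's saddlepoint theorem in which the score has a bound independent of the dimension.

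**LEMMA 3.** *Let $\eta>0$ and $K=(3/\eta)^{1/2}r^{-2}$. For each unit vector $e$ there is an odd Borel function $\varphi:\mathbb R^m\to[-K,K]$ such that*

$$L(\varphi,F):=E\big[2r^{-1}(e\cdot\xi)\varphi(Z+r\xi)-\varphi(Z+r\xi)^2\big]\ge i_r(e)-\eta\qquad\text{for all }F\in\mathcal F.$$

**PROOF.** The odd functions bounded by $K$ form a convex, weak-star compact subset of $L^\infty(\mathbb R^m)$. The functional $L$ is affine in $F$ and concave in $\varphi$. It is weak-star upper semicontinuous in $\varphi$, because $Z+r\xi$ has a density. Under these conditions the minimax theorem of Fan (1953), which needs no topology on $\mathcal F$, gives $\max_\varphi\inf_FL=\inf_F\max_\varphi L$.

For a given $F$, let $\varphi$ be $s=s_{F,e}$ truncated at $\pm K$. By (2.1), $Es^4\le3r^{-4}$, and so

$$L(\varphi,F)=Es^2-E(s-\varphi)^2\ge i_r(e)-Es^4/K^2\ge i_r(e)-\eta.\qquad\square$$

**THEOREM 4.** *Assume* (C.1) *and* (C.2).

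(A) *For every $\delta>0$ there is a constant $C=C(\delta,r,\kappa,\rho)$ such that, for all $n$, $m$ and $\mathcal F$, some estimator $T$ satisfies*

$$R(T,u)\le v_r(u)+\delta+Cm/n\qquad\text{for all unit vectors }u.$$

(B) *If $\mathcal F$ has a member with finite information, then every estimator satisfies $R(T,u)\ge v(u)-\pi^2/(\iota^2n)$.*

**PROOF.** For (B), let $I(F)$ be finite and restrict $\theta$ to $\{te:|t|\le1\}$. The van Trees inequality (Gill and Levit, 1995), with prior density $\cos^2(\pi t/2)$, states that

$$R(T,u)\ge\frac{(u\cdot e)^2}{e^TI(F)e+\pi^2/n}.\tag{2.9}$$

Take $e$ proportional to $I(F)^{-1}u$ and use (2.2).

For (A), let $\eta$ be small. Constants $C_0$ depend only on $r,\kappa,\rho$, while $c$ and $C$ may also depend on $\eta$. We prove the bound with $C_0\eta$ in place of $\delta$. We may assume that $m\le cn$, with $c$ as small as required, since otherwise the estimator of Lemma 2(ii) suffices.

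Set aside five disjoint subsamples of size $\lfloor\eta n\rfloor$. From three of them compute $\tilde\theta$, $\hat\theta$ and an independent copy $\hat\theta'$ of $\hat\theta$. The other two are used in Steps 1 and 2.

*Step 1: the scores and their slopes.* Let $\{e_i\}$ be an $\eta$-net of the unit sphere with at most $(3/\eta)^m$ points. Let $\varphi_i$ be given by Lemma 3 for $e_i$, and put $\chi_i(x)=E\varphi_i(x+r\xi)$. Then

$$\nabla\chi_i(x)=r^{-1}E\,\xi\varphi_i(x+r\xi),\qquad|\nabla\chi_i|\le K/r,\qquad\|\nabla^2\chi_i\|\le2K/r^2.$$

With $\tilde\theta$ held fixed and $X$ a new observation, define

$$b_i=E\nabla\chi_i(X-\tilde\theta),\qquad\sigma_i^2=E\varphi_i(X-\tilde\theta+r\xi)^2 .$$

Note that $|b_i|\le\sigma_i/r$. Both $b_i$ and $\sigma_i^2$ are Lipschitz in $\tilde\theta$, with constants depending only on $K$ and $r$. At $\tilde\theta=\theta$ we have $2e_i\cdot b_i-\sigma_i^2=L(\varphi_i,F)$.

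Let $\hat b_i$ and $\hat\sigma_i^2$ be the corresponding averages over the fourth subsample. For a constant $s\le\min(\eta^2,r/2)$, let $\mathcal E$ be the event that

$$|\tilde\theta-\theta|\le s/2,\qquad|\hat b_i-b_i|\le s,\qquad|\hat\sigma_i^2-\sigma_i^2|\le s\qquad\text{for all }i.$$

Given $\tilde\theta$, each of these estimation errors has mean at most $Cn^{-1/2}$. The bounded differences inequality, a union bound and Lemma 2(i) give $P(\mathcal E^c)\le Ce^{-cn}$.

Put $\tau_i^2=\hat\sigma_i^2+\eta$, $a_i=\hat b_i/\tau_i$ and $\mathcal A=\{a_i\}$. Choose $s$, depending only on $\eta$ and $r$, so small that on $\mathcal E$

$$2e_i\cdot\hat b_i-\tau_i^2\ge i_r(e_i)-3\eta,\qquad\tau_i\ge\sigma_i,\qquad|a_i|\le1+1/r.$$

The first inequality implies $e_i\cdot a_i\ge(i_r(e_i)-3\eta)^{1/2}$. By (2.2), $i_r$ is at least $\iota$ and is $2r^{-2}$-Lipschitz on the sphere. Hence, on $\mathcal E$,

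$$\max_ie\cdot a_i\ge(1-C_0\eta)\,i_r(e)^{1/2}\qquad\text{for every unit vector }e.$$

The Cauchy–Schwarz inequality gives $(u\cdot e)^2\le v_r(u)\,e^TI_r(F')e$ for every $F'\in\mathcal F$, so that $(u\cdot e)^2\le v_r(u)i_r(e)$. Comparing support functions, we find that on $\mathcal E$

$$(1-C_0\eta)\,v_r(u)^{-1/2}u\in\operatorname{conv}\mathcal A\qquad\text{for every unit vector }u.\tag{2.10}$$

In particular $\mathcal E$ implies the observable event

$$\operatorname{conv}\mathcal A\supseteq\{a:|a|\le\iota^{1/2}/2\}.\tag{2.11}$$

*Step 2: merging the scores.* Suppose that (2.11) holds. Cut the fifth subsample into $N\ge cn$ blocks of size $\ell=\lceil K^2r^{-2}\eta^{-4}\rceil$. Let $X^{(t)}$ be the first member of block $t$, and let $g_{ti}$ be the average of $\nabla\chi_i(X-\tilde\theta)$ over that block. Define row vectors of length $1+m$ by

$$z_{ti}=\tau_i^{-1}\Big(\varphi_i(X^{(t)}-\tilde\theta+r\xi_t),\ \ \eta^{-1}(g_{ti}-\hat b_i)^T\Big).$$

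The first entry will control the variance of the merged score, and the others its slope. There is a constant $\lambda=\lambda(\eta,r)$ such that always $|z_{ti}|^2\le\eta\lambda$. Conditionally on Step 1, on $\mathcal E$,

$$E|z_{ti}|^2\le1+\eta^{-3}\big(s^2+K^2r^{-2}/\ell\big)\le1+2\eta.\tag{2.12}$$

Apply Lemma 1 recursively. Write $W_t=\sum_iw_{ti}a_ia_i^T$, where $w_t$ is the probability vector of least Euclidean norm that represents $W_t$, and take the weighted least squares fit

$$y_t=W_t^{-1}\sum_iw_{ti}a_iz_{ti}.$$

Least squares fitting is an orthogonal projection in $L^2(w_t)$, so

$$q_t=\sum_iw_{ti}|a_i^Ty_t|^2\le\sum_iw_{ti}|z_{ti}|^2\le\eta\lambda.$$

The merged score is

$$\bar\varphi(x)=\frac1N\sum_tW_t^{-1}\sum_iw_{ti}a_i\,\varphi_i(x)/\tau_i,\qquad\bar\chi(x)=E_\xi\,\bar\varphi(x+r\xi).$$

Both functions are odd. The same projection property, with (2.4) and (2.11), gives $|\bar\chi|\le Cn^{1/2}$.

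Fix $u$. With all the data used so far held fixed, put

$$Q=E[u\cdot\bar\varphi(X-\tilde\theta+r\xi)]^2,\qquad\Gamma(d)=E\,u\cdot\bar\chi(X-\tilde\theta+d),\quad d\in\mathbb R^m.$$

Since $W_t^{-1}\sum_iw_{ti}a_i\hat b_i^T/\tau_i=\mathrm{Id}$,

$$(\nabla\Gamma(0)-u)^T=\frac1N\sum_tu^TW_t^{-1}\sum_iw_{ti}a_i(b_i-\hat b_i)^T/\tau_i .$$

The weights $w_t$ are determined before block $t$ is seen. The $t$th term above is therefore $\eta$ times the conditional mean of the last $m$ entries of $u^Ty_t$. Likewise, by Jensen's inequality, $Q$ is at most the average over $t$ of the conditional mean square of the first entry. Using Jensen's inequality once more, and then (2.3), (2.10) and (2.12), we obtain, conditionally on Step 1 and on $\mathcal E$,

$$E\big[Q+\eta^{-2}|\nabla\Gamma(0)-u|^2\big]\le N^{-1}E\,u^TS_Nu\le v_r(u)+C_0\eta.\tag{2.13}$$

The last term of (2.3) has been absorbed here by taking $m/n$ small.

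*Step 3: the estimator.* Let $\mathcal U$ be the event that (2.11) holds and $|\hat\theta-\tilde\theta|\le s$. Define

$$T=\hat\theta+\operatorname{ave}\bar\chi(X_j-\hat\theta)\quad\text{on }\mathcal U,\qquad T=\hat\theta'\quad\text{on }\mathcal U^c,$$

where the average is over the $n'\ge(1-5\eta)n$ unused observations.

Put $\Delta=\hat\theta-\theta$. By Lemma 2(ii),

$$E\Delta\Delta^T\le C_0(\eta n)^{-1}\mathrm{Id}.\tag{2.14}$$

Hence $P(\mathcal U^c)\le P(\mathcal E^c)+P(|\Delta|>s/2)\le Cm/n$. Since $\hat\theta'$ is independent of $\mathcal U$, the event $\mathcal U^c$ contributes at most $Cm/n$ to the risk. The event $\mathcal U\cap\mathcal E^c$ contributes at most $Cn^2e^{-cn}\le C/n$.

It remains to bound the conditional variance and bias on $\mathcal U\cap\mathcal E$. We use the identity

$$\bar\chi(x+d)=E_\xi\big[\bar\varphi(x+r\xi)\exp(d\cdot\xi/r-|d|^2/2r^2)\big].\tag{2.15}$$

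Put $d_0=\tilde\theta-\theta$ and $d_1=\tilde\theta-\hat\theta=d_0-\Delta$. Both have length at most $s$. By the Cauchy–Schwarz inequality in (2.15), the conditional variance of $u\cdot T$ is at most $e^{s^2/r^2}Q/n'$. By (2.13), it contributes at most $v_r(u)+C_0\eta$ to the risk.

Symmetry gives $\Gamma(d_0)=0$, so the conditional bias is $u\cdot\Delta+\Gamma(d_1)-\Gamma(d_0)$. Expand the exponential in (2.15) in Hermite polynomials. Bessel's inequality, applied to the function $\xi\mapsto E_X\,u\cdot\bar\varphi(X-\tilde\theta+r\xi)$, yields

$$\Gamma(d)=\sum_{k\ge0}\langle A_k,d^{\otimes k}\rangle,\qquad\sum_kk!\,r^{2k}\|A_k\|_{HS}^2\le Q.$$

Here the $A_k$ are symmetric tensors, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $A_1=\nabla\Gamma(0)$. Let $A_k[\Delta]$ be the contraction of one index of $A_k$ with $\Delta$. Replacing the factors $d_0$ by $d_1$ one at a time, we see that the absolute bias is at most

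$$|(u-A_1)\cdot\Delta|+\sum_{k\ge2}ks^{k-1}\|A_k[\Delta]\|_{HS}.$$

We may now drop the restriction to $\mathcal U$. The vector $\Delta$ is independent of $\mathcal E$ and of the $A_k$, so (2.14) gives

$$E_\Delta\|A_k[\Delta]\|_{HS}^2\le C_0(\eta n)^{-1}\|A_k\|_{HS}^2\le C_0(\eta n)^{-1}r^{-2k}Q.$$

By Minkowski's inequality, $s\le r/2$ and (2.13), the squared bias contributes at most

$$C_0\eta^{-1}E\big[1_{\mathcal E}\,(|u-A_1|^2+s^2Q)\big]\le C_0\eta$$

to the risk. All the bounds are uniform in $\theta$, $F$ and $u$, and $T$ does not depend on $u$. $\square$

We now return to model (1.1), with $G$ ranging over all centrally symmetric probability distributions. The density $h$ of $H$ need not be spherical or unimodal. We assume:

- (H.1) $h$ is positive and even, and $\log h$ is twice continuously differentiable, with $\|\nabla^2\log h\|\le\Lambda$ in operator norm;
- (H.2) $H\{z:|e\cdot z|\le\kappa\}\ge1/\kappa$ for every unit vector $e$.

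**THEOREM 5.** *Assume* (H.1) *and* (H.2), *and let $\delta>0$. There is a constant $C=C(\delta,\varepsilon,\Lambda,\kappa,\rho)$ such that, for all $n$ and $m$, some estimator $T$ satisfies*

$$v(u)-C/n\le\inf_{T'}R(T',u)\le R(T,u)\le v(u)+\delta+Cm/n$$

*for all unit vectors $u$. In particular, if $\varepsilon,\Lambda,\kappa,\rho$ are fixed and $m=o(n)$, one sequence of estimators is asymptotically minimax for $u\cdot\theta$, uniformly in $u$.*

**PROOF.** Conditions (C.1) and (C.2) hold, with $\kappa/(1-\varepsilon)$ in place of $\kappa$. By Theorem 4 and the bound $v\le1/\iota$, it suffices to show that

$$v_r(u)\le(1+2\Lambda^2r^2/\iota)\,v(u)\qquad\text{when }\Lambda r^2\le\tfrac12.\tag{2.16}$$

Let $F\in\mathcal F$. Write $f_r$ and $h_r$ for the densities of $F$ and $H$ convolved with $N(0,r^2\mathrm{Id})$, and $\gamma$ for the standard normal density on $\mathbb R^m$. Let $(Y,V)$ have density $f_r(y)k(w\mid y)$, where

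$$k(w\mid y)=h(y-rw)\gamma(w)/h_r(y).$$

Let $F'$ be the distribution of $Y-rV$. It is centrally symmetric, and $f_r\ge(1-\varepsilon)h_r$ implies $F'\ge(1-\varepsilon)H$. Thus $F'\in\mathcal F$.

The information in $(Y,V)$ about a shift of $Y$ in direction $e$ is

$$e^TI_r(F)e+E\operatorname{Var}\big(e\cdot\nabla\log h(Y-rV)\mid Y\big).$$

We use the inequality of Brascamp and Lieb (1976): under a density whose negative logarithm has Hessian at least $\alpha\,\mathrm{Id}$, $\alpha>0$, a $\beta$-Lipschitz function has variance at most $\beta^2/\alpha$. For every $y$ it applies to $k(\cdot\mid y)$, with $\alpha=1-\Lambda r^2$ and $\beta=\Lambda r$. A shift of $Y$ shifts $Y-rV$ equally, and a statistic cannot increase information. Therefore

$$I(F')\le I_r(F)+2\Lambda^2r^2\mathrm{Id}\le(1+2\Lambda^2r^2/\iota)I_r(F),$$

which gives (2.16). For the last assertion, let $\delta$ tend to zero slowly. $\square$

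**REMARK 2.1.** Interchanging suprema gives $v(u)=\sup_e(u\cdot e)^2/i(e)$, where $i(e)=\inf_F\int(\partial_ef)^2/f$. This integral has no derivatives across the lines parallel to $e$, and so the operator $J(\psi)=2\psi'-\psi^2$ of Collins and Wiens (1985) can be used line by line. Suppose that $\chi$ is bounded and Lipschitz on almost every such line, uniformly bounded over the lines, and that $J_e(\chi)=2\partial_e\chi-\chi^2\ge-\lambda$. Then integration by parts shows that in model (1.1)

$$i_r(e)\ge(1-\varepsilon)\int J_e(\chi)\,h_r\,dx-\varepsilon\lambda.\tag{2.17}$$

**3. Examples.** We take model (1.1) throughout. Let $\Phi$ be the standard normal distribution function, and put

$$\Xi(k)=2\Phi'(k)/k-2\Phi(-k).$$

If $F^u$ is the distribution of $u\cdot Z$, then $I(F)\ge I(F^u)uu^T$, and hence

$$u^TI(F)^{-1}u\le1/I(F^u).\tag{3.1}$$

**EXAMPLE 3.1.** Let $H=N(0,\mathrm{Id})$. Huber's univariate least informative density $f_0$ has score $\psi_0(z)=\max(-k,\min(z,k))$, where $\Xi(k)=\varepsilon/(1-\varepsilon)$. Its inverse information is

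$$v_\varepsilon=[(1-\varepsilon)(2\Phi(k)-1)]^{-1}.$$

By (3.1), $v(u)\le v_\varepsilon$. Equality is attained by the product of $f_0$ along $u$ with the standard normal distribution on $u^\perp$. By Theorem 5, one estimator attains $v_\varepsilon+o(1)$ in all directions when $m=o(n)$.

**EXAMPLE 3.2.** Let $h(x)=\prod_jh_0(x_j)$, where $h_0$ is positive and symmetric, has finite variance, and $(\log h_0)''$ is bounded and continuous. Conditions (H.1) and (H.2) hold uniformly in $m$, the latter by Chebyshev's inequality. This covers the $t$ densities with more than two degrees of freedom in Example 3.2 of Collins and Wiens, and the oscillating score of their Example 3.4. Theorem 5 gives an asymptotically minimax estimator for all directions. In a coordinate direction, (3.1) and product densities show that $v(u)$ is the univariate minimax variance that they determined.

**EXAMPLE 3.3.** Let $H$ be the distribution of $S\xi$, where $S>0$ has a fixed distribution with $ES^{-3}<\infty$. When $S^{-2}$ is chi-squared with $\nu$ degrees of freedom, $h(x)$ is proportional to $(1+|x|^2)^{-(m+\nu)/2}$.

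For this $t$ density with $m\ge\nu+4$, Collins and Wiens (Example 3.5) showed that the score $\zeta(x)=(m+\nu)x/(1+|x|^2)$ is minimax against spherical contamination. Let $G$ instead be concentrated at $\pm u$. There $|\zeta|=(m+\nu)/2$ and $\partial_u\zeta=0$, while $I(H)\le\nu\,\mathrm{Id}$ by convexity of information. The usual asymptotic covariance formula therefore gives variance at least $\varepsilon(m+\nu)^2/(4\nu^2)$ in direction $u$.

The minimax risk stays bounded. Let $k$ solve $E\,\Xi(kS)=\varepsilon/(1-\varepsilon)$, and put

$$i_\infty=(1-\varepsilon)E\big[S^{-2}(2\Phi(kS)-1)\big].$$

We claim that

$$\inf_T\sup_uR(T,u)\to1/i_\infty\qquad\text{if }m\to\infty\text{ and }m=o(n).\tag{3.2}$$

Let $\psi_s(z)=\max(-k,\min(z/s^2,k))$. Let $f_s$ be the positive function with $-f_s'/f_s=\psi_s$ that equals the $N(0,s^2)$ density on $|z|\le ks^2$. It dominates that density, has mass $1+\Xi(ks)$, and satisfies

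$$\int\psi_s^2f_s=\int J(\psi_s)f_s=s^{-2}(2\Phi(ks)-1).$$

Take $f_S$ along $u$ and $N(0,S^2\mathrm{Id})$ on $u^\perp$, average over $S$, and multiply by $1-\varepsilon$. The result belongs to $\mathcal F$ and has finite information. By convexity, its information in direction $u$ is at most $i_\infty$. The lower bound in (3.2) now follows from (2.9).

For the upper bound, note that $J(\psi_s)=-k^2$ wherever mass was added, so

$$i_\infty=(1-\varepsilon)EJ(\psi_S)(S\xi_1)-\varepsilon k^2.$$

Apply (2.17) with $\lambda=k^2$ and

$$\chi(x)=\psi_{\hat s}(e\cdot x),\qquad\hat s^2=|x-(e\cdot x)e|^2/(m-1).$$

Under $h_r$, $\hat s^2\to S^2+r^2$ as $m\to\infty$. Fatou's lemma gives $\liminf_{r\to0}\liminf_{m\to\infty}\inf_ei_r(e)\ge i_\infty$, and Theorem 4(A) proves (3.2).

For the multivariate Cauchy distribution, $1/i_\infty\to1$ as $\varepsilon\to0$. An estimator of $u\cdot\theta$ using only the projections $u\cdot X_i$ has limiting maximal risk at least $2$, the inverse information of the univariate Cauchy distribution. So the bound of Theorem 4 can be strictly smaller than the univariate minimax variance in every direction.

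**4. Theory for dimensions comparable with the sample size.** Consider the contaminated normal model of Example 3.1, and put $R_{n,m}=\inf_T\sup_uR(T,u)$. The information bound is $v_\varepsilon$ for every $m$. However, the estimator is not told which direction is least favorable, and it cannot learn this accurately unless $n$ is large compared with $m$. To measure the cost we use a second-order information inequality, in the manner of Bhattacharyya (1946), with derivatives taken along rotations.

**THEOREM 6.** *There are positive constants $c,C$, depending only on $\varepsilon$ and $\rho$, such that for all $n$ and $m$:*

- (A) $R_{n,m}\ge v_\varepsilon+c\min(1,m/n)^2-Cn^{-1/2}$;
- (B) $c\min(1+m/n,\,n)\le R_{n,m}\le C\min(1+m/n,\,n)$.

*Consequently, as $n\to\infty$, $R_{n,m}\to v_\varepsilon$ if and only if $m/n\to0$.*

**PROOF.** The last assertion follows from (A) and Example 3.1. Let $T$ have finite maximal risk $R=\sup_uR(T,u)$. Averaging over the orthogonal group and over permutations of the sample does not increase $R$. We may thus assume that $T$ is orthogonally equivariant and symmetric in the observations.

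For (A), put $d=\min(n,\lfloor(m-1)/2\rfloor)$. If $d=0$, use Theorem 4(B). Otherwise let $\theta=(t,0,\dots,0)$ with $0\le t\le1$, and write $X_i=(z_i,x_{i2},\dots,x_{im})$. Let the $z_i$ have density $f=f_0(\cdot-t)$ and let the $x_{ij}$ be standard normal, all independently. Denote the joint density by $p$. The score for $t$ is $\Psi=\sum_i\psi_0(z_i-t)$, and $E\Psi^2=n/v_\varepsilon$. We construct a variable that is orthogonal to $T_1$ but correlated with $\Psi$.

For $j\ge2$, rotations of the $(1,j)$-plane have generator

$$L_j=\sum_i\Big(x_{ij}\frac\partial{\partial z_i}-z_i\frac\partial{\partial x_{ij}}\Big).$$

By equivariance, $L_jT_1=T_j$ and $L_lT_j=0$ for distinct $j,l\ge2$, in the sense of distributions. Define

$$D_jg=p^{-1}L_j(gp)=L_jg-s_jg,\qquad s_j=\sum_i[\psi_0(z_i-t)-z_i]\,x_{ij}.$$

Fix a smooth, compactly supported $\beta_0$ with $\beta_0(k)\ne\beta_0(-k)$, where $k$ is as in Example 3.1. With $\beta=\beta_0(\cdot-t)$, put

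$$B_{jl}=\sum_i\beta(z_i)x_{ij}x_{il},\qquad U_{jl}=D_jD_lB_{jl},\qquad U=\sum_{j,l}U_{jl},$$

where $j$ and $l$ range over two disjoint $d$-element subsets of $\{2,\dots,m\}$. Two integrations by parts give

$$EU=0,\qquad E\,T_1U=0.\tag{4.1}$$

To justify them, note that $B_{jl}p$ has a locally Lipschitz gradient. Multiply it by a smooth cutoff depending on $\sum|X_i|^2$, which commutes with every $L_j$, and remove the cutoff by dominated convergence.

We next bound $EU^2$, uniformly in $t$. Writing $B=B_{jl}$,

$$U_{jl}=s_js_lB-s_jL_lB-s_lL_jB-(L_js_l)B+L_jL_lB.\tag{4.2}$$

Each of $s_j$, $s_l$, $B$, $L_jB$, $L_lB$ and $L_js_l$ is a sum of $n$ independent centered variables with bounded moments of every order. Also $\|L_jL_lB\|_2\le Cn$. Hence $\|U_{jl}\|_2\le Cn^{3/2}$.

Let $E_l$ denote integration over $(x_{il})_{i\le n}$, and write $\beta^*=(\beta f)'/f$. Direct calculation gives

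$$E_lU_{jl}=D_j\sum_i\beta^*(z_i)x_{ij},\qquad E_jE_lU_{jl}=\sum_i\beta^{**}(z_i).$$

The function $\beta^{**}=(\beta f)''/f$ is bounded and has mean zero. These two variables therefore have $L^2$ norms at most $Cn$ and $Cn^{1/2}$. The sum of the first four terms in (4.2) is symmetric in $j$ and $l$, so $\|E_jU_{jl}\|_2\le Cn$ as well. Group the pairs of terms in $U^2$ according to whether they share two, one or no indices. Since $d\le n$,

$$EU^2\le C(d^2n^3+d^3n^2+d^4n)\le Cd^2n^3.$$

On the other hand,

$$|E\Psi U|=d^2n\Big|\int\psi_0\,(\beta_0f_0)''\Big|=d^2nf_0(k)\,|\beta_0(k)-\beta_0(-k)|.$$

It follows that

$$\min_{\alpha\in\mathbb R}E(\Psi-\alpha U)^2\le n\,(1/v_\varepsilon-cd^2/n^2).\tag{4.3}$$

The function $\mu(t)=E_tT_1$ is differentiable with $\mu'(t)=E_t(T_1-t)\Psi$, since the family is differentiable in quadratic mean and $E_tT_1^2$ is bounded. Also $|\mu(t)-t|\le(R/n)^{1/2}$. By the mean value theorem, $\mu'(t)\ge1-2(R/n)^{1/2}$ for some $t\in(0,1)$. At this $t$, (4.1), (4.3) and the Cauchy–Schwarz inequality give

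$$\big(1-2(R/n)^{1/2}\big)_+^2\le R\,(1/v_\varepsilon-cd^2/n^2).$$

This proves (A).

The upper bound in (B) follows from Lemma 2(ii) and from the estimator $T=0$. By (2.9), $R\ge c$. It remains to show that $R\ge c\min(m/n,n)$.

Let $G_u$ be the distribution of $\pm|\xi|u$ with a random sign. The distribution $(1-\varepsilon/n)H+(\varepsilon/n)G_u$ belongs to $\mathcal F$. With probability at least $\varepsilon(1-\varepsilon)$, exactly one error is drawn from $G_u$, and by symmetry we may take it to be $Z_1$. If $u$ is uniform on the sphere, then on this event the whole sample is exactly normal and $u=\pm Z_1/|Z_1|$. With expectations under $N(\theta,\mathrm{Id})$, the Cauchy–Schwarz inequality gives

$$\frac Rn\ge\varepsilon(1-\varepsilon)E\frac{[Z_1\cdot(T-\theta)]^2}{|Z_1|^2}\ge\frac{\varepsilon(1-\varepsilon)}m(E\,Z_1\cdot T)^2=\frac{\varepsilon(1-\varepsilon)}{mn^2}\,[\operatorname{div}_\theta E_\theta T]^2 .$$

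On the unit sphere, $\theta\cdot E_\theta T\ge1-(R/n)^{1/2}$. If $R\le n/4$, the divergence theorem shows that $\operatorname{div}_\theta E_\theta T\ge m/2$ somewhere in the unit ball. Hence either $R>n/4$ or $R\ge\varepsilon(1-\varepsilon)m/(4n)$. $\square$

### REFERENCES

BATSON, J., SPIELMAN, D. A. and SRIVASTAVA, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41** 1704–1721.

BHATTACHARYYA, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8** 1–14.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

CHRISTIANO, P. (2014). Online local learning via semidefinite programming. In *Proc. 46th ACM Symposium on Theory of Computing*.

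COLLINS, J. R. and WIENS, D. P. (1985). Minimax variance M-estimators in $\varepsilon$-contamination models. *Ann. Statist.* **13** 1078–1096.

DONOHO, D. L. and MONTANARI, A. (2015). Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GUPTA, S., LEE, J. C. H. and PRICE, E. (2023a). High-dimensional location estimation via norm concentration for subgamma vectors. arXiv:2302.02497.

GUPTA, S., LEE, J. C. H. and PRICE, E. (2023b). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

HUBER, P. J. (1977). Robust covariances. In *Statistical Decision Theory and Related Topics II* (S. S. Gupta and D. S. Moore, eds.). Academic, New York.

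KIEFER, J. and WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12** 363–366.

LUGOSI, G. and MENDELSON, S. (2020). Multivariate mean estimation with direction-dependent accuracy. arXiv:2010.11921.

NOVIKOV, G., STEURER, D. and TIEGEL, S. (2023). Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.
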